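\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbL}{\mathbb{L}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf A Short Proof of Small Time Existence and Uniqueness\\ for the Kyle-Back Equilibrium with Trading Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
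\maketitle

\begin{abstract}
This paper concerns the continuous time Kyle-Back model in the weak formulation of Qiao and Zhang. The asset value takes finitely many values, strategies are bounded, and the insider pays a cost whose Hamiltonian is attained, is bounded at the origin, and has a bounded Lipschitz derivative. Qiao and Zhang described the equilibria by a forward backward SDE and proved that there is exactly one when the time duration is small. We give a short proof, in which both the equilibria and the solutions of the FBSDE are the fixed points of one explicit map. The price is a globally Lipschitz function of the log-likelihoods, so two applications of the It\^o isometry show that this map is a contraction for small durations. No truncation and no result on coupled FBSDEs is needed, and the bound on the duration is explicit and independent of the prior weights. For a bounded control set, the same map gives a short proof of their level set characterization of the set value.
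\end{abstract}

\bigskip
\noindent{\bf Keywords.} Kyle-Back model, insider trading, forward backward SDE, contraction, set value

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A27, 91G15, 60H10

\section{Introduction}

In the Kyle-Back model an {\it insider}, who knows the value of an asset, hides his orders among those of {\it noise traders}, while a {\it market maker} sees only the sum of the orders and quotes the conditional expectation of the value. In an equilibrium, the insider's strategy is optimal against the price that it generates. The model goes back to Kyle \cite{Kyle} and Back \cite{Back}. For later developments in continuous time, mostly within Markovian classes of pricing rules, see Bose-Ekren \cite{BE}, \c{C}etin \cite{Cetin}, \c{C}etin-Danilova \cite{CD}, and Cho \cite{Cho}.

Qiao-Zhang \cite{QZ} introduced a weak formulation which allows arbitrary path dependent pricing rules, and which has since been used by Qiao-Xia \cite{QX}. They take a finitely valued asset, bounded strategies, and a trading cost with a regular Hamiltonian, see Assumption \ref{assum-H} below. Their main result is that the equilibria correspond to the solutions of a coupled forward backward SDE (FBSDE), and that for a small time duration the FBSDE has a unique solution and the game a unique equilibrium \cite[Theorems 3.2 and 4.1]{QZ}. The coefficients of the forward equation are not Lipschitz, and its diffusion contains the backward unknown $Z$. Their proof therefore truncates the system and applies the general small time theorem for fully coupled FBSDEs, see Zhang \cite{Zhang}. It then removes the truncation by a positivity and stopping time argument, and transfers uniqueness back to the original system. We know of no other proof in the literature.

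In this paper we prove the result directly. Our only unknown is the insider's marginal gain from trading, $\xi=v-P+Z$. It determines the strategy by maximization of the Hamiltonian, the price $P$ by Bayes' formula, and $Z$ by martingale representation. This defines a map $\Phi(\xi):=v-P+Z$, and no differential equation has to be solved to evaluate it. The main observation is that the failure of the Lipschitz condition comes from using the posterior probabilities as coordinates. As a function of the log-likelihoods the price is globally Lipschitz, and the log-likelihoods are explicit integrals of the strategy. It follows in a few lines that, for small $T$, the map $\Phi$ has a Lipschitz constant of order $\sqrt T$ on the whole space of square integrable processes. The proof of the small time theorem thus uses only basic It\^o calculus and the Banach fixed point theorem. It also gives an explicit duration which does not involve the prior weights, and it shows that the forward component of any solution is automatically bounded.

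We next consider the remaining theorem of Qiao-Zhang, \cite[Theorem 6.1]{QZ}. In the spirit of Feinstein-Rudloff-Zhang \cite{FRZ} and Ma-Yong \cite{MY}, it identifies the set value of the game with the zero level set of a control problem, provided that the control set is bounded. We show that both sets consist of the limiting values along approximate fixed points of $\Phi$.

The model, the FBSDE and the auxiliary control problem are taken from \cite{QZ}, where $\xi$ appears as the abbreviation $\hat Z$, but no result of that paper is used in our proofs. Our tools are classical. Replacing a nonlinear filter by likelihoods is due to Kallianpur-Striebel \cite{KS} and Zakai \cite{Zakai}. Identity \eqref{verify} is the usual verification argument for drift control, cf.\ El Karoui-Peng-Quenez \cite{EPQ} and Carmona-Lacker \cite{CL}. Picard iteration for backward and forward backward equations originates in Pardoux-Peng \cite{PP} and Antonelli \cite{Antonelli}. Closest in method are Liang-Lyons-Qian \cite{LLQ} and Casserini-Liang \cite{CasL}, who treat martingale representation as an operator in a fixed point equation, and Possama\"i-Tangpi \cite{PT}, who reduce a mean field game in weak formulation to a single backward equation. What we add is the choice of unknown and coordinates that makes these tools sufficient here.

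Section \ref{sect-model} recalls the model. Section \ref{sect-fixed} identifies the equilibria and the solutions of the FBSDE with the fixed points of $\Phi$, and Section \ref{sect-small} proves the contraction property. Section \ref{sect-level} treats the set value.

\section{The Kyle-Back model}
\label{sect-model}

We work in the weak formulation of \cite[Section 2.2]{QZ}. The total order $B$ is a one dimensional Brownian motion on $[0,T]$ under a reference measure $\dbP$, with augmented filtration $\dbF$. All processes and random coefficients are $\dbF$-progressively measurable, and processes which agree $dt\times d\dbP$-a.e.\ are identified. Let $\dbL^2$ be the space of real processes with
\[
\|\varphi\|^2:=\dbE\int_0^T|\varphi_t|^2dt<\infty .
\]
We use the same notation on $(\dbL^2)^N$, with $|\cdot|$ the Euclidean norm.

The asset value $V$ takes the distinct values $v_1,\dots,v_N$, $N\ge2$, with probabilities $p_1,\dots,p_N>0$. Put $D:=\max_iv_i-\min_iv_i$. Given a control set $A\subset\dbR$, let $\cA$ be the set of bounded $A$-valued processes, where the bound may depend on the process. A strategy is a vector $\theta=(\theta^1,\dots,\theta^N)\in\cA^N$, with $\theta^i$ the trading rate used when $V=v_i$. For a process $\alpha$ with bounded paths, denote
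\begin{equation}
\label{M}
M^\alpha_t:=\exp\Big(\int_0^t\alpha_sdB_s-\frac12\int_0^t|\alpha_s|^2ds\Big).
\end{equation}
If $|\alpha|\le\kappa$ for a constant $\kappa$, then $\dbE[(M^\alpha_T)^q]\le e^{|q(q-1)|\kappa^2T/2}$ for all $q\in\dbR$. In this case we write $\dbE^\alpha$ for the expectation under the equivalent probability $M_T^\alpha d\dbP$. Under this probability $B^\alpha:=B-\int_0^\cdot\alpha_sds$ is a Brownian motion, by the Girsanov theorem.

Given $\theta$, the market maker's posterior and price are those of Bayes' rule:
\begin{equation}
\label{Bayes}
X^{\theta,i}_t:=\frac{p_iM^{\theta^i}_t}{\sum_{j}p_jM^{\theta^j}_t},\qquad P^\theta_t:=\sum_{i}v_iX^{\theta,i}_t.
\end{equation}
Given a price $P\in\dbL^2$ and a cost $f$ with values in $(-\infty,\infty]$, the insider's gain is
\begin{equation}
\label{J}
J(P;v_i,\alpha):=\dbE^\alpha\int_0^T\big[(v_i-P_t)\alpha_t-f_t(\alpha_t)\big]dt,\qquad\alpha\in\cA.
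\end{equation}

\begin{defn}
A pair $(P^*,\theta^*)$ with $\theta^*\in\cA^N$ is an equilibrium if $P^*=P^{\theta^*}$ and, for each $i$, $\theta^{*,i}$ maximizes $J(P^*;v_i,\cdot)$ over $\cA$.
\end{defn}

\begin{assum}
\label{assum-H}
The Hamiltonian $H_t(z):=\max_{a\in A}[za-f_t(a)]$ is attained and is differentiable in $z$. The process $H(0)$ is bounded and, for some constants $K,L>0$,
\[
|\pa_zH_t(z)|\le K,\qquad|\pa_zH_t(z)-\pa_zH_t(z')|\le L|z-z'|.
\]
\end{assum}

Since $f_t\ge-H_t(0)$ on $A$, the gain \eqref{J} is well defined in $[-\infty,\infty)$. For $a\in A$ we have
\begin{equation}
\label{gap}
h_t(z,a):=H_t(z)-za+f_t(a)\ge0,\quad\mbox{with equality if and only if }a=\pa_zH_t(z).
\end{equation}
Indeed, if $h_t(z,a)=0$, then $z$ minimizes $h_t(\cdot,a)$, and so $a=\pa_zH_t(z)$. As the maximum is attained, such an $a$ exists. In particular $\pa_zH$ takes values in $A$.

\begin{rem}
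This is \cite[Assumption 3.1]{QZ}, without a growth condition on $f$ that we do not need, and with the attainment of the maximum written out. Attainment is used tacitly in \cite[(3.9)]{QZ}, where $\pa_zH$ is taken as the optimal control. Without it the game may have no equilibrium, see Example \ref{eg-open}.
\end{rem}

\section{Fixed point characterization of equilibria}
\label{sect-fixed}

In this section $T$ is arbitrary and Assumption \ref{assum-H} is in force. The FBSDE of Qiao-Zhang is, for $i=1,\dots,N$,
\begin{equation}
\label{FBSDE}
\left\{
\begin{aligned}
X^i_t&=p_i+\int_0^tX^i_s\big[\pa_zH_s(\hat Z^i_s)-\bar X_s\big]\big[dB_s-\bar X_sds\big],\\
Y^i_t&=\int_t^TH_s(\hat Z^i_s)ds-\int_t^TZ^i_sdB_s,\\
\bar X&:=\sum_jX^j\pa_zH(\hat Z^j),\qquad\hat Z^i:=v_i-\sum_jv_jX^j+Z^i.
\end{aligned}
\right.
\end{equation}
A solution consists of continuous processes $X,Y$ and of $Z\in(\dbL^2)^N$.

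Let $\xi\in(\dbL^2)^N$. The martingale representation theorem, applied to the square integrable variables $\int_0^TH_s(\xi^i_s)ds$, gives a unique pair $(Y^\xi,Z^\xi)$ with $Z^\xi\in(\dbL^2)^N$ and
\begin{equation}
\label{YZ}
Y^{\xi,i}_t=\int_t^TH_s(\xi^i_s)ds-\int_t^TZ^{\xi,i}_sdB_s.
\end{equation}
We define a strategy $\theta^\xi\in\cA^N$ and a map $\Phi:(\dbL^2)^N\to(\dbL^2)^N$ by
\begin{equation}
\label{Phi}
\theta^{\xi,i}:=\pa_zH(\xi^i),\qquad\Phi^i(\xi):=v_i-P^{\theta^\xi}+Z^{\xi,i}.
\end{equation}

We begin with the market maker, whose equation can be solved explicitly.

\begin{lem}
\label{lem-filter}
For $\theta\in\cA^N$, the process $X^\theta$ is the unique continuous solution of
\begin{equation}
\label{filter}
X^i_t=p_i+\int_0^tX^i_s[\theta^i_s-b_s][dB_s-b_sds],\qquad b=\sum_j\theta^jX^j.
\end{equation}
\end{lem}

\begin{proof}
For a given $b$ with bounded paths, the first equation is linear, and its only solution is the stochastic exponential $X^i=p_iM^{\theta^i}/M^b$. The second equation then becomes $bM^b=\sum_jp_j\theta^jM^{\theta^j}$. Since $dM^\alpha=\alpha M^\alpha dB$ and $\sum_jp_j=1$, this is equivalent to $M^b=\sum_jp_jM^{\theta^j}$. Thus every solution equals $X^\theta$. Conversely, for $b:=\sum_j\theta^jX^{\theta,j}$ the process $m:=\sum_jp_jM^{\theta^j}$ satisfies $dm=bm\,dB$ and $m_0=1$. Hence $m=M^b$, and $X^\theta$ is a solution.
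\end{proof}

We turn to the insider. For any $P\in\dbL^2$, $y\in\dbR^N$ and $Z\in(\dbL^2)^N$, set
\begin{equation}
\label{R}
\xi^i:=v_i-P+Z^i,\qquad R^i:=y_i-\int_0^TH_t(\xi^i_t)dt+\int_0^TZ^i_tdB_t.
\end{equation}
Then, for every $\alpha\in\cA$,
\begin{equation}
\label{verify}
J(P;v_i,\alpha)=y_i-\dbE^\alpha\Big[R^i+\int_0^Th_t(\xi^i_t,\alpha_t)dt\Big].
\end{equation}
Indeed, the bracket equals $y_i-\int_0^T[(v_i-P_t)\alpha_t-f_t(\alpha_t)]dt+\int_0^TZ^i_tdB^\alpha_t$. The last integral has zero mean under $\dbE^\alpha$, because $\dbE^\alpha[(\int_0^T|Z^i_t|^2dt)^{1/2}]\le(\dbE|M^\alpha_T|^2)^{1/2}\|Z^i\|<\infty$.

\begin{lem}
\label{lem-insider}
For each $P\in\dbL^2$ there exists $\xi\in(\dbL^2)^N$ such that
\begin{equation}
\label{frozen}
\xi^i=v_i-P+Z^{\xi,i},\qquad i=1,\dots,N.
\end{equation}
For any such $\xi$ and any $\alpha\in\cA$,
\begin{equation}
\label{regret}
J(P;v_i,\alpha)=Y^{\xi,i}_0-\dbE^\alpha\int_0^Th_t(\xi^i_t,\alpha_t)dt.
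\end{equation}
In particular, $\theta^{\xi,i}$ is the unique maximizer of $J(P;v_i,\cdot)$, and the maximum is $Y_0^{\xi,i}$.
\end{lem}

\begin{proof}
By Pardoux-Peng \cite{PP}, the scalar equation $Y_t=\int_t^Tg_s(Z_s)ds-\int_t^TZ_sdB_s$ has a solution with $Z\in\dbL^2$ whenever $g$ is uniformly Lipschitz in $z$ and $g(0)\in\dbL^2$. Let $Z^i$ correspond to $g_t(z)=H_t(v_i-P_t+z)$. Then $\xi^i:=v_i-P+Z^i$ satisfies \eqref{frozen}. Next, for any solution of \eqref{frozen}, the choice $(y,Z)=(Y^\xi_0,Z^\xi)$ in \eqref{R} gives $R=0$, and so \eqref{verify} becomes \eqref{regret}. The last claim follows from \eqref{gap}.
\end{proof}

The next theorem contains \cite[Theorem 3.2]{QZ}.

\begin{thm}
\label{thm-char}
Let $V$ be finitely valued and let Assumption \ref{assum-H} hold.

{\rm(i)} The solutions of FBSDE \eqref{FBSDE} are exactly the triples $(X^{\theta^\xi},Y^\xi,Z^\xi)$ with $\xi=\Phi(\xi)$, and for these $\hat Z=\xi$. In particular, every solution satisfies $0<X^i<1$.

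{\rm(ii)} The equilibria are exactly the pairs $(P^{\theta^\xi},\theta^\xi)$ with $\xi=\Phi(\xi)$.

Hence $(P^*,\theta^*)$ is an equilibrium if and only if $P^*=\sum_iv_iX^i$ and $\theta^{*,i}=\pa_zH(\hat Z^i)$ for a solution of \eqref{FBSDE} with bounded $X$.
\end{thm}

\begin{proof}
(i) By Lemma \ref{lem-filter}, the forward equation says that $X=X^\theta$ with $\theta^i=\pa_zH(\hat Z^i)$. In that case $X$ is bounded, so $\xi:=\hat Z$ lies in $(\dbL^2)^N$, and $\theta=\theta^\xi$. The backward equation then says that $(Y,Z)=(Y^\xi,Z^\xi)$, and the definition of $\hat Z$ says that $\xi=\Phi(\xi)$. Conversely, if $\xi=\Phi(\xi)$, the stated triple has $\hat Z=\xi$, and so it solves \eqref{FBSDE} by Lemma \ref{lem-filter} and \eqref{YZ}.

(ii) By Lemma \ref{lem-insider}, $\theta^*$ is optimal against $P^*$ if and only if $\theta^*=\theta^\xi$ for a solution $\xi$ of \eqref{frozen} with $P=P^*$. The remaining requirement $P^*=P^{\theta^*}$ turns \eqref{frozen} into $\xi=\Phi(\xi)$.
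\end{proof}

\section{Existence and uniqueness for small time duration}
\label{sect-small}

We now obtain \cite[Theorem 4.1]{QZ}, with an explicit constant.

\begin{thm}
\label{thm-small}
Let $V$ be finitely valued, let Assumption \ref{assum-H} hold, and suppose that
\[
T\le\delta:=\frac1{4(K+\sqrt NDL)^2}.
\]
Then FBSDE \eqref{FBSDE} has a unique solution, its component $X$ is bounded, and the game has a unique equilibrium.
\end{thm}

\begin{proof}
By Theorem \ref{thm-char} it is enough to show that $\Phi$ is a contraction on $(\dbL^2)^N$.

\medskip
\noindent{\bf Step 1.} Let $\xi,\eta\in(\dbL^2)^N$. By \eqref{YZ}, the It\^o isometry and the Cauchy-Schwarz inequality,
\begin{equation}
\label{Zest}
\|Z^\xi-Z^\eta\|^2=\sum_i\mathrm{Var}\Big(\int_0^T\big[H_t(\xi^i_t)-H_t(\eta^i_t)\big]dt\Big)\le K^2T\|\xi-\eta\|^2.
\end{equation}

\noindent{\bf Step 2.} By \eqref{Bayes}, $P^\theta_t=\pi(\log M^{\theta^1}_t,\dots,\log M^{\theta^N}_t)$, where
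\[
\pi(\ell):=\sum_iv_ix_i(\ell),\qquad x_i(\ell):=\frac{p_ie^{\ell_i}}{\sum_jp_je^{\ell_j}},\qquad\ell\in\dbR^N.
\]
Since $\pa_i\pi=x_i(v_i-\pi)$, we have $|\nabla\pi|\le\sum_ix_i|v_i-\pi|\le D$ everywhere. Let the components of $\theta,\tilde\theta\in\cA^N$ be bounded by $\kappa$. By \eqref{M},
\[
\log M^{\theta^i}_t-\log M^{\tilde\theta^i}_t=\int_0^t(\theta^i_s-\tilde\theta^i_s)dB_s-\int_0^t(\theta^i_s-\tilde\theta^i_s)\frac{\theta^i_s+\tilde\theta^i_s}2ds.
\]
Again by the It\^o isometry and the Cauchy-Schwarz inequality, the $L^2(\dbP)$-norm of this variable is at most $(1+\kappa\sqrt T)\|\theta^i-\tilde\theta^i\|$. Squaring, summing over $i$ and integrating in $t$, we get
\begin{equation}
\label{Pest}
\|P^\theta-P^{\tilde\theta}\|\le D\sqrt T(1+\kappa\sqrt T)\|\theta-\tilde\theta\|.
\end{equation}

\noindent{\bf Step 3.} The components of $\theta^\xi,\theta^\eta$ are bounded by $K$, and $\|\theta^\xi-\theta^\eta\|\le L\|\xi-\eta\|$. For $T\le\delta$ we have $K\sqrt T\le(K+\sqrt NDL)\sqrt T\le\frac12$. Therefore \eqref{Phi}, \eqref{Zest} and \eqref{Pest} give
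\[
\|\Phi(\xi)-\Phi(\eta)\|\le\sqrt T\big[K+\sqrt NDL(1+K\sqrt T)\big]\|\xi-\eta\|\le\tfrac34\|\xi-\eta\|.\qedhere
\]
\end{proof}

\begin{rem}
The theorem of Pardoux-Peng was used only to solve \eqref{frozen} for arbitrary $T$. When $T\le\delta$, the right side of \eqref{frozen} is a contraction in $\xi$ by \eqref{Zest}. So the proof of Theorem \ref{thm-small} needs no result on backward SDEs, coupled or not.
\end{rem}

The following example is not used in any proof. It shows that the attainment of the maximum has to be read into the hypotheses of \cite{QZ}.

\begin{eg}
\label{eg-open}
Let $N=2$, $v_1-v_2=4$, $T<4$, $A=(-1,1)$ and $f(a)=a^2/2$. If $H$ is defined as a supremum, then $\pa_zH(z)=(-1)\vee z\wedge1$, and all the conditions other than attainment hold. Suppose that $(P^*,\theta^*)$ is an equilibrium. For $|\alpha|\le1$ we have $J(P^*;v_i,\lambda\alpha)\to J(P^*;v_i,\alpha)$ as $\lambda\uparrow1$. So the pair is also an equilibrium for $A=[-1,1]$, which has the same $H$ and satisfies Assumption \ref{assum-H}. By Theorem \ref{thm-char}, $\theta^*=\theta^\xi$ with $\xi=\Phi(\xi)$. Now $|\theta^{*,i}|<1$ forces $|\xi^i|<1$, whence $0\le H(\xi^i)\le1/2$ and $\|Z^{\xi,i}\|\le T/2$. Thus
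\[
4\sqrt T=\|\xi^1-\xi^2-Z^{\xi,1}+Z^{\xi,2}\|\le2\sqrt T+T,
\]
which contradicts $T<4$. Hence this game has no equilibrium.
\end{eg}

\section{The set value as a level set}
\label{sect-level}

Let $T$ be arbitrary again. We recall the definitions of \cite[Sections 5 and 6]{QZ}.

\begin{defn}
\label{defn-V}
A pair $(P,\theta)\in\dbL^2\times\cA^N$ is an $\e$-equilibrium if
\[
\sum_ip_i\Big[\sup_{\alpha\in\cA}J(P;v_i,\alpha)-J(P;v_i,\theta^i)\Big]\le\e,\qquad\|P-P^\theta\|\le\e.
\]
The set value $\dbV$ consists of those $y\in\dbR^N$ such that, for every $\e>0$, some $\e$-equilibrium satisfies $\sum_ip_i|y_i-J(P;v_i,\theta^i)|\le\e$.
\end{defn}

For $y\in\dbR^N$ and a control $(\theta,Z)\in\cA^N\times(\dbL^2)^N$, define $\xi$ and $R$ by \eqref{R} with $P=P^\theta$. Set
\begin{equation}
\label{W}
W(y):=\inf_{\theta,Z}\sum_i\dbE\Big[|R^i|^2+\int_0^T|h_t(\xi^i_t,\theta^i_t)|^{4/3}dt\Big].
\end{equation}
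By Lemma \ref{lem-filter}, this is the function $W(0,p,y)$ of \cite{QZ}. The equivalence of (a) and (c) below is \cite[Theorem 6.1]{QZ}.

\begin{thm}
\label{thm-level}
Let $V$ be finitely valued, let Assumption \ref{assum-H} hold, and let $A$ be bounded. For $y\in\dbR^N$ the following are equivalent:
\[
{\rm(a)}~~y\in\dbV;\qquad{\rm(b)}~\inf_{\xi\in(\dbL^2)^N}\big[|y-Y^\xi_0|^2+\|\xi-\Phi(\xi)\|^2\big]=0;\qquad{\rm(c)}~~W(y)=0.
\]
\end{thm}

\begin{proof}
Let $0<\e\le1$. The constants $C$ below depend on neither $\e$ nor the controls. Since $A$ is bounded, each moment of $M^\alpha_T$, positive or negative, is bounded uniformly over $\alpha\in\cA$.

\medskip
\noindent{\bf Step 1.} We show that (a) implies (b). Take $(P,\theta)$ as in Definition \ref{defn-V}, and let $\xi$ solve \eqref{frozen} for this $P$. By Lemma \ref{lem-insider},
\[
|y-Y_0^\xi|\le C\e,\qquad\dbE^{\theta^i}\int_0^Th_t(\xi^i_t,\theta^i_t)dt\le C\e.
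\]
If $f_t(a)<\infty$, the function $h_t(\cdot,a)$ is nonnegative and has an $L$-Lipschitz derivative, whose value at $z$ is $g:=\pa_zH_t(z)-a$. The usual gradient step gives $0\le h_t(z-g/L,a)\le h_t(z,a)-g^2/(2L)$. Hence $|\pa_zH_t(z)-a|^2\le2Lh_t(z,a)$ for all $a\in A$. The variables $G_i:=\int_0^T|\theta^{\xi,i}_t-\theta^i_t|^2dt\le C$ therefore satisfy $\dbE^{\theta^i}[G_i]\le C\e$, and so
\[
\|\theta^{\xi,i}-\theta^i\|^2=\dbE[G_i]\le\big(\dbE^{\theta^i}[G_i]\big)^{1/2}\big(\dbE[G_i/M_T^{\theta^i}]\big)^{1/2}\le C\e^{1/2}.
\]
By \eqref{Phi}, \eqref{frozen} and \eqref{Pest}, which holds for every $T$,
\[
\|\xi^i-\Phi^i(\xi)\|=\|P^{\theta^\xi}-P\|\le\|P^{\theta^\xi}-P^\theta\|+\e\le C\e^{1/4}.
\]
Letting $\e\to0$ we obtain (b).

\medskip
\noindent{\bf Step 2.} We show that (b) implies (c). Given $\xi$, use in \eqref{W} the control $\theta:=\theta^\xi$, $Z:=Z^\xi+\xi-\Phi(\xi)$. Then $v_i-P^\theta+Z^i=\xi^i$, so the terms in $h$ vanish by \eqref{gap}. By \eqref{YZ}, $R=y-Y^\xi_0+\int_0^T(\xi-\Phi(\xi))_tdB_t$. Thus $W(y)\le|y-Y_0^\xi|^2+\|\xi-\Phi(\xi)\|^2$.

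\medskip
\noindent{\bf Step 3.} We show that (c) implies (a). Take $(\theta,Z)$ whose cost in \eqref{W} is at most $\e^2$. By H\"older's inequality, $\dbE^\alpha|R^i|\le C\e$ for all $\alpha\in\cA$, and $\dbE^{\theta^i}\int_0^Th_t(\xi^i_t,\theta^i_t)dt\le C\e^{3/2}$. Since $h\ge0$, identity \eqref{verify} yields
\[
\sup_{\alpha\in\cA}J(P^\theta;v_i,\alpha)\le y_i+C\e,\qquad|J(P^\theta;v_i,\theta^i)-y_i|\le C\e.
\]
So $(P^\theta,\theta)$ is a $C\e$-equilibrium with values within $C\e$ of $y$. As $\e$ is arbitrary, $y\in\dbV$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Antonelli}
{\sc F.~Antonelli}, {\em Backward-forward stochastic differential equations}, Ann. Appl. Probab., 3 (1993), pp.~777--793.

\bibitem{Back}
{\sc K.~Back}, {\em Insider trading in continuous time}, Rev. Financ. Stud., 5 (1992), pp.~387--409.

\bibitem{BE}
{\sc S.~Bose and I.~Ekren}, {\em Kyle--Back models with risk aversion and non-Gaussian beliefs}, Ann. Appl. Probab., 33 (2023), pp.~4238--4271.

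\bibitem{CL}
{\sc R.~Carmona and D.~Lacker}, {\em A probabilistic weak formulation of mean field games and applications}, Ann. Appl. Probab., 25 (2015), pp.~1189--1231.

\bibitem{CasL}
{\sc M.~Casserini and G.~Liang}, {\em Fully coupled forward-backward stochastic dynamics and functional differential systems}, arXiv:1112.4978, (2011).

\bibitem{Cetin}
{\sc U.~\c{C}etin}, {\em Insider trading with penalties, entropy and quadratic BSDEs}, arXiv:2311.12743, (2023).

\bibitem{CD}
{\sc U.~\c{C}etin and A.~Danilova}, {\em Markovian Nash equilibrium in financial markets with asymmetric information and related forward-backward systems}, Ann. Appl. Probab., 26 (2016), pp.~1996--2029.

\bibitem{Cho}
{\sc K.-H.~Cho}, {\em Continuous auctions and insider trading: uniqueness and risk aversion}, Finance Stoch., 7 (2003), pp.~47--71.

\bibitem{EPQ}
{\sc N.~El Karoui, S.~Peng, and M.-C.~Quenez}, {\em Backward stochastic differential equations in finance}, Math. Finance, 7 (1997), pp.~1--71.

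\bibitem{FRZ}
{\sc Z.~Feinstein, B.~Rudloff, and J.~Zhang}, {\em Dynamic set values for nonzero-sum games with multiple equilibriums}, Math. Oper. Res., 47 (2022), pp.~616--642.

\bibitem{KS}
{\sc G.~Kallianpur and C.~Striebel}, {\em Estimation of stochastic systems: arbitrary system process with additive white noise observation errors}, Ann. Math. Statist., 39 (1968), pp.~785--801.

\bibitem{Kyle}
{\sc A.~S.~Kyle}, {\em Continuous auctions and insider trading}, Econometrica, 53 (1985), pp.~1315--1335.

\bibitem{LLQ}
{\sc G.~Liang, T.~Lyons, and Z.~Qian}, {\em A functional approach to FBSDEs and its application in optimal portfolios}, arXiv:1011.4499, (2010).

\bibitem{MY}
{\sc J.~Ma and J.~Yong}, {\em Solvability of forward-backward SDEs and the nodal set of Hamilton-Jacobi-Bellman equations}, Chin. Ann. Math. Ser. B, 16 (1995), pp.~279--298.

\bibitem{PP}
{\sc E.~Pardoux and S.~Peng}, {\em Adapted solution of a backward stochastic differential equation}, Systems Control Lett., 14 (1990), pp.~55--61.

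\bibitem{PT}
{\sc D.~Possama\"i and L.~Tangpi}, {\em Non-asymptotic convergence rates for mean-field games: weak formulation and McKean-Vlasov BSDEs}, arXiv:2105.00484, (2021).

\bibitem{QX}
{\sc B.~Qiao and W.~Xia}, {\em Insider and stealth trading with dynamic legal risk}, arXiv:2605.27684, (2026).

\bibitem{QZ}
{\sc B.~Qiao and J.~Zhang}, {\em A new approach for the continuous time Kyle-Back strategic insider equilibrium problem}, arXiv:2506.12281, (2025).

\bibitem{Zakai}
{\sc M.~Zakai}, {\em On the optimal filtering of diffusion processes}, Z. Wahrsch. Verw. Gebiete, 11 (1969), pp.~230--243.

\bibitem{Zhang}
{\sc J.~Zhang}, {\em Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, New York, 2017.

\end{thebibliography}

\end{document}
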